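# One Hilbert Mode Suffices: Spectral Filtering for Stable Stencils on Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Filtering Operator (SFO) represents PDE solution operators by convolutions with eigenvectors of the Hilbert matrix. Its existing guarantee uses $\widetilde O(\log(1/\varepsilon))$ modes and covers one-dimensional three-point stencils with constant, symmetric, commuting coefficients. We prove that a deep gated SFO with nearest-neighbor connections needs only the top mode, at every accuracy. One such network, with $\widetilde O(\log(1/\varepsilon))$ weights, inverts all energy-stable stencils of a given radius and stability constant in any fixed dimension. The coefficients may be variable, nonsymmetric and noncommuting. The Dirichlet domain may be any subset of the grid, and is an input to the network. We also determine the complexity of a single convolution layer: in dimension $M$, it needs $\widetilde\Theta(\log^M(1/\varepsilon))$ filters.

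## 1 Introduction

The solution of an elliptic equation at one point depends on data at every distance from that point. A neural operator must therefore communicate across many length scales. Koren, Moschopoulos, Radinsky and Hazan [1] do this with SFO, whose kernels are combinations of the first $L$ Hilbert eigenvectors.

Their main theorem concerns
$$(Av)[i]=A_0v[i]+A_1(v[i-1]+v[i+1]),\qquad i\in\mathbb Z. \tag{1}$$
The matrices $A_0,A_1$ are symmetric and commute, and their paired eigenvalues satisfy $a_k>2|b_k|$. The conclusion is that $L=\widetilde O(\log(1/\varepsilon))$ modes approximate $A^{-1}$ within $\varepsilon$. The proof uses an explicit formula for the Green's kernel as a sum of geometric sequences. Higher dimensions, variable coefficients and boundaries lie outside its scope.

We use a different property of the basis. The top eigenvector alone, combined with differences and sinusoidal gates, produces a smoothing filter at every dyadic scale. These filters give a preconditioner, and depth then supplies the accuracy.

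Our contributions are:

1. We reduce the mode count to $L=1$ using a deep gated network. The number of weights remains linear in $\log(1/\varepsilon)$ and polylogarithmic in the resolution.
2. We remove the assumptions of one dimension, shift invariance, three-point support, symmetry and commutation. The same weights work for all admissible domains and coefficients.
3. We construct a multilevel preconditioner whose condition number depends only on the dimension, with no regularity assumption on the domain or potential.
4. We extend the single-layer theorem of [1] to constant stable stencils in every dimension, with the optimal power of $\log(1/\varepsilon)$. We also prove that truncated Fourier layers cannot replace the Hilbert mode in the deep network.

## 2 Related Work

**Spectral Filtering.** Hazan, Singh and Zhang [2] introduced Hankel eigenvectors as filters for geometric sequences. Their guarantee, its application to PDEs [1], and recent work such as [3] use a filter bank that grows with the accuracy. Our single-layer bound follows this approach and uses the eigenvalue estimate of Beckermann and Townsend [4]. Our main theorem does not use eigenvalue decay.

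**Neural Operators and Unrolled Solvers.** Lanthaler, Li and Stuart [5] prove universality with a single averaging mode, without a polylogarithmic size bound. Heiß, Gühring and Eigel [6] emulate multigrid by U-Nets. For diffusion on a square, they reach accuracy $h$ with $O(\log^2(1/h))$ weights. We also unroll a solver. At that accuracy our bound has one more logarithm, which pays for receiving an arbitrary domain as input. The combination of gates, short filters and long filters appears in sequence models such as Hyena [7], where the long filters are learned.

**Multilevel Preconditioning.** Our preconditioner has the additive form of Bramble, Pasciak and Xu [8]. Coarse spaces for complicated boundaries were developed in [9, 10]. Using a partly built solver to compute its own coarse functions is an idea from adaptive algebraic multigrid [11].

**Landscapes and Scale Averaging.** Our gates are shifted versions of the landscape function of Filoche and Mayboroda [12]. The energy identity in Lemma 2 is standard in that theory; see [13] for matrices. Averaging approximations over scales to gain Sobolev convergence is due to Bui and Laugesen [14]. We combine these ideas to obtain a bound that is uniform over domains.

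## 3 Background

### 3.1 Stable Stencils

Let $n=2^J\ge2$, let $\Omega\subseteq\mathbb Z^M$, and let $V:\Omega\to[0,1]$. Functions on $\Omega$ are extended by zero. With $\Delta$ the lattice Laplacian and $\nabla$ the forward difference gradient on $\mathbb Z^M$, put
$$\mathcal L=\mathbf 1_\Omega(-\Delta+V)\ \text{ on }\ell_2(\Omega),\qquad \|v\|_{\mathcal L}^2=\langle v,\mathcal Lv\rangle=\|\nabla v\|^2+\sum_xV|v|^2 .$$
We call $(\Omega,V)$ *admissible* if $\mathcal L\succeq n^{-2}I$. This holds for every $\Omega\subseteq\{1,\dots,n\}^M$. It also holds for every finite or infinite $\Omega$ when $V\ge n^{-2}$.

A *stencil of radius $R$* is an operator
$$(Av)(x)=\sum_{|t|_\infty\le R}A_t(x)v(x+t)$$
on $\ell_2(\Omega;\mathbb R^d)$, where $A_t(x)=0$ unless $x,x+t\in\Omega$. Let $\mathcal L$ act on each component. The stencil is *$\Lambda$-stable* if it is invertible and
$$\|\mathcal L^{-1/2}A\mathcal L^{-1/2}\|\le\Lambda,\qquad \|\mathcal L^{1/2}A^{-1}\mathcal L^{1/2}\|\le\Lambda. \tag{2}$$
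These are the usual continuity and inf-sup conditions in the energy norm.

### 3.2 The Top Hilbert Mode

Let $\phi(0),\dots,\phi(n)$ be the positive unit eigenvector of $(1/(t+y+1))_{0\le t,y\le n}$. Its eigenvalue $\lambda$ is the largest, and $\lambda\le\pi$ by Hilbert's inequality. Extend $\phi$ evenly, with $\phi(t)=0$ for $|t|>n$. The corresponding tied-index mode, in the terminology of [1], is
$$\Phi(t)=\prod_{m=1}^M\phi(t_m).$$

## 4 The One-Mode SFO

**Layers.** A layer acts on fields $v:\mathbb Z^M\to\mathbb R^w$ by
$$v\mapsto v+(\mathcal K_1v)\odot(\mathcal K_2v),\qquad \mathcal K_iv=b_i+\sum_{|t|_\infty\le1}W_{i,t}\,v(\cdot+t)+\Theta_i(\Phi*v). \tag{3}$$
This is the gated update of [1] with $L=1$ and identity gate activation, to which we add a bias and a nearest-neighbor filter. A *one-mode SFO* composes such layers with a pointwise linear lifting and projection. Its *width* is $w$, and its *size* is its number of nonzero weights. No weight depends on position.

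**Inputs.** The network receives the right-hand side $f$, the fields $A_t$, $V$ and $\mathbf 1_\Omega$, and the positional fields $\cos(2\pi x_m/n)$ and $\sin(2\pi x_m/n)$.

**Elementary Operations.** Each of the following takes $O(1)$ layers, channels and weights: a linear combination or product of two channels, a unit shift, and convolution with $\Phi$. Channels can be cleared and reused. The residual connection preserves all other channels at no cost in size.

## 5 Results

Throughout, $0<\varepsilon\le1/2$. Constants depend only on $M,d,R,\Lambda$.

### 5.1 Main theorem

**Theorem 1 (Learnability of stable local discretizations with one mode).** *For every $n=2^J\ge2$ and $\varepsilon$ there is a one-mode SFO with*
$$\text{depth }O\big(\log\tfrac1\varepsilon+\log^2n\big),\qquad \text{width }O(\log n),\qquad \text{size }O\big(\log n\log\tfrac1\varepsilon+\log^3n\big),$$
*and weights bounded by $n^{O(1)}$, with the following property. For every admissible $(\Omega,V)$ and every $\Lambda$-stable stencil $A$ of radius $R$, the output $\mathcal Nf$ is linear in $f$, satisfies $\|A^{-1}-\mathcal N\|\le\varepsilon$, and satisfies*
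$$\|A^{-1}f-\mathcal Nf\|_{\mathcal L}\le\varepsilon\|A^{-1}f\|_{\mathcal L}\qquad\text{for all }f\in\ell_2(\Omega;\mathbb R^d). \tag{4}$$

The term $\log^3n$ pays for processing $(\Omega,V)$. It is not needed for the stencils of [1].

**Corollary 2.** *Let $A$ be as in (1), and let $\kappa=\max_k(a_k+2|b_k|)/(a_k-2|b_k|)$. A one-mode SFO of size $O(\log(2\kappa)\log(1/\varepsilon))$ achieves $\|A^{-1}-\mathcal N\|\le\varepsilon\|A^{-1}\|$. The constant depends only on $d$.*

### 5.2 Ablations

**Removing Depth.** Here we use one convolution layer, as in the theorem of [1], with no gates or local filters. Take the first $L$ eigenvectors of the $N\times N$ Hilbert matrix, supported on $\{0,\dots,N-1\}$, and their reflections under $t\mapsto-1-t$. Their $(2L)^M$ tensor products are the *multi-index modes*.

**Theorem 3 (Single-layer complexity).**

*(a) Let $\Omega=\mathbb Z^M$, let $V\in[n^{-2},1]$ be constant, and let $A$ be a $\Lambda$-stable stencil with constant coefficients. For some $N=O(n\log(n/\varepsilon))$ and $L=O(\log N\log(n/\varepsilon))$, convolution with a matrix-valued combination of the multi-index modes is within $\varepsilon$ of $A^{-1}$ in operator norm.*

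*(b) Let $d=R=V=1$, $\Omega=\mathbb Z^M$ and $\Lambda=3^M(4M+1)$. Suppose $K$ kernels in $\ell_2(\mathbb Z^M)$ can replace the multi-index modes in (a) for all such $A$. Then $K\ge c\log^M(1/\varepsilon)$, provided $\varepsilon\le\varepsilon_0(M)$.*

Each fixed stencil (1) is $\Lambda$-stable for $V=1$ and some $\Lambda$, so part (a) contains the theorem of [1]. Part (b) shows that for $M\ge2$, no choice of basis gives a single convolution layer the $\widetilde O(\log(1/\varepsilon))$ count of Theorem 1.

**Removing the Hilbert Mode.** A truncated Fourier convolution has finite rank, so the next result applies to it. The case $K=0$ covers purely local networks.

**Theorem 4.** *Replace each map $v\mapsto\Theta_i(\Phi*v)$ in (3) by any linear operator of rank at most $K$. Suppose a network of depth $T$ satisfies (4) for $\Omega=\{1,\dots,n\}^M$, $V=0$, $d=1$, $A=\mathcal L$ and some $\varepsilon\le\varepsilon_0(M)$. Then $(K+1)T^{M+1}\ge cn^M$.*

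## 6 Conclusion

One Hilbert mode provides all the long-range communication needed to invert stable elliptic stencils on arbitrary Dirichlet domains. A single convolution layer needs $\log^M(1/\varepsilon)$ filters even for constant coefficients.

Our results concern approximation and do not address training. Theorem 1 uses the nearest-neighbor filter in (3), and its constants grow with the dimension and the stability constant. We do not prove that its size bound is optimal.

## A Theory: Learnability with One Mode

### A.1 Examples

- Let $A=\mathbf 1_\Omega(\nabla^\top\mathbf a\nabla+V\mathbf r)$, with $\mathbf a(x)\in\mathbb R^{Md\times Md}$ and $\mathbf r(x)\in\mathbb R^{d\times d}$. Suppose these matrices have norm at most $\Lambda$ and symmetric part at least $\Lambda^{-1}I$. Then (2) follows from the Lax–Milgram lemma. No smoothness is required, and $\Omega$ may have slits, holes or many components.
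- Multiplying the steady diffusion–reaction system of [1] by the squared grid spacing $h^2$ gives this form with $V=h^2$. Its Dirichlet boundary is now covered, and its positive definite diffusion and reaction matrices need not commute.

### A.2 Proof idea

**Step 1: One mode gives all scales.** The second difference of $\phi$ can be negative only at $0$ and $\pm n$. A sinusoidal gate vanishes at these points and leaves a nonnegative kernel at the scale of its period.

**Step 2: Landscapes adapt the filters to the domain.** Multiplying each filter by a landscape function accounts for the boundary and the potential. The sum over scales is comparable to $\mathcal L^{-1}$.

**Step 3: The network computes its own landscapes.** The first $k$ landscapes precondition the equation for the next. Once all are known, a preconditioned iteration inverts $A$.

### A.3 Setup and Notation

Unmarked norms are $\ell_2$ norms or the induced operator norms. An operator has *range* $\rho$ if its entries vanish for $|x-y|_\infty>\rho$. For positive operators, $X\asymp Y$ means $cY\preceq X\preceq CY$. Put $\mathcal L_j=\mathcal L+4^{-j}$.

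Let $0<\mu\le1$. The matrix $P=(2M+1)I-\mathcal L$ is entrywise nonnegative, has range one, and has row sums at most $2M+1$. Hence
$$(\mathcal L+\mu)^{-1}=\sum_{i\ge0}(2M+1+\mu)^{-i-1}P^i$$
on both $\ell_2(\Omega)$ and $\ell_\infty(\Omega)$. The *landscape* $u=\mu(\mathcal L+\mu)^{-1}\mathbf 1_\Omega$ therefore satisfies
$$\frac{\mu}{2M+1+\mu}\le u\le1,\qquad \mathcal Lu=\mu(1-u)\qquad\text{on }\Omega.$$
The same series gives
$$\mu\sum_{y:\,|y-x|_\infty>\rho}(\mathcal L+\mu)^{-1}(x,y)\le e^{-c\mu\rho}. \tag{5}$$
Let $u_j$ be the landscape for $\mu=4^{-j}$, and let $U_j$ be multiplication by $u_j$. The constants in Lemmas 1–3 depend only on $M$.

### A.4 Lemma 1: The top mode generates every scale

**Lemma 1.** *For $1\le j\le J$ there is a convolution $S_j$ of range $O(n)$, with an even probability kernel, whose symbol on $[-\pi,\pi]^M$ satisfies*
$$|\sigma_j(\theta)|\le C(1+2^j|\theta|)^{-2},\qquad \sigma_j(\theta)\ge\tfrac12\ \text{ for }|\theta|\le c_02^{-j}. \tag{6}$$
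*Given the fields $\cos(2\pi x_m/2^j)$ and $\sin(2\pi x_m/2^j)$, it is computed exactly by $O(1)$ elementary operations with weights bounded by $n^{O(1)}$.*

*Proof.* For $j$ below a constant $j_0\ge2$ chosen later, take $S_j=I$. Now let $j\ge j_0$ and $s=2^j$.

*Estimates for the mode.* The equation
$$\lambda\phi(t)=\sum_{y=0}^n\frac{\phi(y)}{t+y+1}$$
shows that $\phi$ decreases on $\{0,\dots,n\}$. Put $\Sigma(t)=\sum_{y=0}^t\phi(y)$. Keeping the terms $y\le t$ in the equation gives the second inequality in
$$t\phi(t)\le\Sigma(t)\le\pi(2t+1)\phi(t).$$
For $1\le t\le n/2$ it follows that $\Sigma(2t)-\Sigma(t)\ge t\phi(2t)\ge\Sigma(2t)/(5\pi)$. Define $\alpha\in(0,1)$ by $2^{-\alpha}=1-1/(5\pi)$. Iterating gives $\Sigma(t)\le C(t/t')^\alpha\Sigma(t')$, and hence
$$\phi(t)\le C(t'/t)^{1-\alpha}\phi(t'),\qquad 1\le t\le t'\le n. \tag{7}$$

Let $\psi(t)=\phi(t-1)-2\phi(t)+\phi(t+1)$. For $1\le t\le n-1$,
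$$\psi(t)=\frac2\lambda\sum_{y=0}^n\frac{\phi(y)}{(t+y)(t+y+1)(t+y+2)}.$$
Consequently
$$\frac{\phi(t)}{4\pi t^2}\le\psi(t)\le\frac{2\phi(t)}{t^2},\qquad |\psi(t+1)-\psi(t)|\le\frac{3\psi(t)}t, \tag{8}$$
the last for $t\le n-2$. The lower bound keeps the terms $y<t$. The other two bounds hold term by term.

*The kernel.* Set $h(t)=\psi(t)\sin^2(\pi t/s)$. It is even and supported in $|t|\le n+1$. Since $s$ divides $n$, we have $h(0)=h(n)=0$. Since $\psi(n+1)=\phi(n)$, we conclude that $h\ge0$. By (7) and (8),
$$h(n-1)+h(n+1)\le C\phi(s)/s^2. \tag{9}$$
Summing the lower bound in (8) over $s/4\le t\le s/2$ gives
$$Z:=\sum_th(t)\ge c\phi(s)/s.$$
Let $p=h/Z$ and $q=\lceil2/\alpha\rceil$. Define $S_j$ as the $q$-th power of convolution with $p^{\otimes M}$, so that $\sigma_j(\theta)=\prod_m\hat p(\theta_m)^q$.

*Low frequencies.* For an integer $K\ge1$, (8) and (9) give $\sum_{|t|>Ks}p(t)\le C(1/K+1/s)$. Thus
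$$1-\hat p(\theta)\le Ks|\theta|+C(1/K+1/s).$$
Choose $K$ and $j_0$ large, and then $c_0$ small. The right side is then at most $1/(2qM)$ for $|\theta|\le c_0/s$. This proves the second part of (6).

*High frequencies.* Let $1/s\le|\theta|\le\pi$ and $r=\lceil1/|\theta|\rceil\le s$. By (7) and (8),
$$\sum_{1\le t<r}h(t)\le\frac C{s^2}\sum_{1\le t<r}\phi(t)\le C\frac{\phi(s)}s\Big(\frac rs\Big)^\alpha.$$
For $1\le t\le n-2$, the product rule and (8) give
$$|h(t+1)-h(t)|\le C\frac{\phi(t)}{st^2}\min(t/s,1).$$
Use (7) for $t\le s$, monotonicity for $t>s$, and (9) at the endpoint. This yields
$$\sum_{t\ge r}|h(t+1)-h(t)|\le C\frac{\phi(s)}{s^2}\Big(\frac sr\Big)^{1-\alpha}.$$
Summation by parts bounds $|\sum_{t\ge r}h(t)e^{it\theta}|$ by $\pi r$ times this quantity. After division by $Z$, we obtain $|\hat p(\theta)|\le C(r/s)^\alpha\le C(s|\theta|)^{-\alpha}$. Since $|\hat p|\le1$ and $q\alpha\ge2$, the first part of (6) follows by considering the largest coordinate of $\theta$.

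*Implementation.* Convolution with $\psi^{\otimes M}$ is convolution with $\Phi$ followed by a second difference along each axis. For $\xi=2\pi/s$,
$$2\sin^2\frac{\pi(x-y)}s=1-\cos\xi x\cos\xi y-\sin\xi x\sin\xi y.$$
So convolution with $h^{\otimes M}$ is a sum of $3^M$ terms. Each term multiplies by positional fields, convolves with $\psi^{\otimes M}$, and multiplies by positional fields again. Finally, $\phi(s)\ge c\phi(0)/s\ge cn^{-3/2}$, so $Z^{-M}\le n^{O(1)}$. ∎

### A.5 Lemma 2: Landscapes absorb the boundary

**Lemma 2.** *Let $u$ be the landscape with parameter $\mu$. For $v\in\ell_2(\Omega)$ and $g\in\ell_2(\mathbb Z^M)$,*
$$\sqrt\mu\,\|(1-u)v\|\le\|v\|_{\mathcal L}, \tag{10}$$
$$\|\mathcal L(ug)\|\le\mu\|\mathbf 1_\Omega(1-u)g\|+C\big(\|\Delta g\|+\sqrt\mu\,\|\nabla g\|\big). \tag{11}$$

*Proof.* For $x\in\Omega$, the equation $\mathcal Lu=\mu(1-u)$ gives
$$\mathcal L(ug)(x)=\mu(1-u(x))g(x)-\sum_{y\sim x}u(y)(g(y)-g(x)). \tag{12}$$
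Multiply by $u(x)g(x)$ and sum. With the last sum taken over lattice edges,
$$\|ug\|_{\mathcal L}^2=\mu\sum_xu(1-u)g^2+\sum_{\{x,y\}}u(x)u(y)(g(x)-g(y))^2. \tag{13}$$
Taking $g=v/u$ on $\Omega$, and zero elsewhere, proves (10), because $(1-u)/u\ge(1-u)^2$.

For a signed coordinate vector $e$, write $D_eg=g(\cdot+e)-g$. For any $z\in\ell_2(\mathbb Z^M)$,
$$zD_eu=D_e(uz)-u(\cdot+e)D_ez.$$
By (13), $\|uz\|_{\mathcal L}\le\sqrt\mu\|z\|+\|\nabla z\|$. Hence
$$\|zD_eu\|\le\sqrt\mu\|z\|+2\|\nabla z\|.$$
The sum in (12) equals $u\Delta g+\sum_e(D_eu)(D_eg)$. Apply the last bound with $z=D_eg$. Since $\|\nabla D_eg\|\le\|\Delta g\|$ by Plancherel's theorem, (11) follows. ∎

### A.6 Lemma 3: Gated filters precondition every domain

**Lemma 3.** *For $0\le k\le J$, on $\ell_2(\Omega)$,*
$$B_k:=I+\sum_{j=1}^k4^jU_jS_j^2U_j\ \asymp\ \mathcal L_k^{-1}.$$

*Proof.* Splitting the sum at $4^{-j}\approx\omega$ gives
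$$\sum_{j\in\mathbb Z}\frac{4^{-j}}{(\omega+4^{-j})^2}\le\frac C\omega\qquad(\omega>0). \tag{14}$$

*Upper bound.* By (6), $\|\nabla S_j\|\le C2^{-j}$ and $\|\Delta S_j\|\le C4^{-j}$. Then (11) gives $\|\mathcal L_jU_jS_j\|\le C4^{-j}$. For $j\le k$ this implies
$$4^jU_jS_j^2U_j\preceq C4^{-j}\mathcal L_j^{-2}\preceq4C\,4^{-j}(\mathcal L_k+4^{-j})^{-2}.$$
Sum over $j$ using (14), and note that $I\preceq(4M+2)\mathcal L_k^{-1}$.

*Approximation at one scale.* Let $\Pi_i$ be the Fourier projection onto $|\theta|\le c_02^{-i}$. Put $Q_i=U_i\Pi_i$ for $1\le i\le k$, and $Q_i=I$ for $i\le0$. For $i\ge1$ and $w\in\ell_2(\Omega)$, Plancherel's theorem gives
$$\|w-\Pi_iw\|\le C2^i\|\nabla w\|,\qquad\|\Delta\Pi_iw\|\le C2^{-i}\|\nabla w\|.$$
By the first bound and (10), $\|\mathbf 1_\Omega(1-u_i)\Pi_iw\|\le C2^i\|w\|_{\mathcal L}$. Also, $w-Q_iw=(1-u_i)w+u_i(w-\Pi_iw)$. Lemma 2 therefore yields
$$\|w-Q_iw\|\le C2^i\|w\|_{\mathcal L},\qquad\|\mathcal LQ_iw\|\le C2^{-i}\|w\|_{\mathcal L}. \tag{15}$$

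*Averaging over scales.* Write $|v|_*^2=\langle v,\mathcal L_kv\rangle$. Decompose $v=\sum_{j=0}^kv_j$ by the spectral projections of $\mathcal L_k$. The piece $v_0$ corresponds to $[1,\infty)$, and $v_j$ corresponds to $[4^{-j},4^{1-j})$ for $1\le j\le k$. Set $v_j=0$ for all other $j$.

For an integer $m\ge1$ and $1-m\le i\le k$, let $w_i=v_i+\dots+v_{i+m-1}$. Then
$$\sum_iw_i=mv,\qquad\sum_i|w_i|_*^2=m|v|_*^2,\qquad\|w_i\|\le2^{i+m-1}|w_i|_*. \tag{16}$$
Define $\bar v=m^{-1}\sum_iQ_iw_i$. Then $v-\bar v=m^{-1}\sum_{i=1}^kr_i$, where $r_i=w_i-Q_iw_i$.

For $i\ge1$ we have $\|\mathcal Lw_i\|\le2^{1-i}|w_i|_*$. Together with (15), this shows that
$$z_i:=2^i(\mathcal L_k+4^{-i})r_i\quad\text{satisfies}\quad\|z_i\|\le C|w_i|_*.$$
We can write $\mathcal L_k^{1/2}\sum_ir_i=\sum_iF_iz_i$, where
$$F_i=2^{-i}\mathcal L_k^{1/2}(\mathcal L_k+4^{-i})^{-1}.$$
By (14), $\sum_iF_iF_i^*\preceq CI$. Hence
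$$|v-\bar v|_*^2\le\frac C{m^2}\sum_i\|z_i\|^2\le\frac{C'}m|v|_*^2,$$
with $C'$ independent of $m$. Fix $m\ge4C'$, so that $|v-\bar v|_*\le|v|_*/2$.

*Lower bound.* Given $f$, take $v=\mathcal L_k^{-1}f$. Then
$$|v|_*^2=\langle f,v\rangle\le\langle f,\bar v\rangle+\tfrac12|v|_*^2.$$
For $i\ge1$, (6) lets us write $\Pi_iw_i=S_ig_i$ with $\|g_i\|\le2\|w_i\|$. Thus $|\langle f,Q_iw_i\rangle|\le2\|S_iU_if\|\|w_i\|$. For the $m$ indices $i\le0$, use $|\langle f,w_i\rangle|\le\|f\|\|w_i\|$. Cauchy–Schwarz and (16) now give
$$\langle f,\bar v\rangle\le2^m\langle f,B_kf\rangle^{1/2}|v|_*.$$
Therefore $\langle f,\mathcal L_k^{-1}f\rangle=|v|_*^2\le4^{m+1}\langle f,B_kf\rangle$. ∎

### A.7 Proof of the main theorem

*Proof of Theorem 1.* The double-angle formulas produce all the positional fields of Lemma 1 in $O(J)$ operations. The network computes and stores these first.

*The iteration.* Suppose $B$ is self-adjoint and $B\asymp\mathcal L^{-1}$. By (2), the operator $X=B^{1/2}AB^{1/2}$ and its inverse have norm at most $C$. Starting from $v=0$, iterate
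$$v\leftarrow v+\eta BA^\top B(f-Av). \tag{17}$$
Each step multiplies $B^{-1/2}(A^{-1}f-v)$ by $I-\eta X^\top X$. For a small constant $\eta$, this operator has norm at most $e^{-c}$. After $\tau$ steps, the resulting linear map $\mathcal N_\tau$ satisfies
$$\|(A^{-1}-\mathcal N_\tau)f\|_{\mathcal L}\le Ce^{-c\tau}\|A^{-1}f\|_{\mathcal L},\qquad\|A^{-1}-\mathcal N_\tau\|\le Ce^{-c\tau}\|\mathcal L^{-1}\|. \tag{18}$$
The second bound follows from the first and (2). The same argument applies with both $A$ and $\mathcal L$ replaced by $\mathcal L_j$.

*Approximate landscapes suffice.* Put $\delta=1/(8n^2)$. Suppose $\tilde u_1,\dots,\tilde u_k$ are supported in $\Omega$ and $\|\tilde u_j-u_j\|_\infty\le\delta$. Define $\widetilde B_k$ like $B_k$, using these gates. Since $\|S_j\|\le1$,
$$\|\widetilde B_k-B_k\|\le3\delta\sum_{j=1}^J4^j\le\tfrac12.$$
Since $B_k\succeq I$, we get $\frac12B_k\preceq\widetilde B_k\preceq\frac32B_k$. By Lemma 3, $\widetilde B_k\asymp\mathcal L_k^{-1}$, with constants independent of $k$.

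*Computing the landscapes.* We proceed by induction, starting from $\widetilde B_0=I$. Let $k<J$ and $\mu=4^{-k-1}$. Since $\mathcal L_{k+1}\preceq\mathcal L_k\preceq4\mathcal L_{k+1}$, we may run (17) for $\mathcal L_{k+1}$ with $B=\widetilde B_k$. The resulting operator $\mathcal N_\tau$ has range $O(\tau n)$, and
$$\|\mu(\mathcal N_\tau-\mathcal L_{k+1}^{-1})\|\le Ce^{-c\tau}.$$
Set $\tilde u_{k+1}=\mu\mathcal N_\tau\mathbf 1_\Omega$. Finite range makes this well defined even when $\Omega$ is infinite.

Take $\rho=C\tau n^2$, larger than the range of $\mathcal N_\tau$. In each row of the error operator, use Cauchy–Schwarz within distance $\rho$ and (5) beyond it. This gives
$$\|\tilde u_{k+1}-u_{k+1}\|_\infty\le C\rho^{M/2}e^{-c\tau}+e^{-c\mu\rho}.$$
Since $\mu\ge n^{-2}$, the right side is at most $\delta$ for some $\tau=O(\log n)$. This completes the induction, using $O(\log^2n)$ steps of (17) in total.

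*Inverting $A$.* Admissibility gives $\mathcal L\preceq\mathcal L_J\preceq2\mathcal L$, so $\widetilde B_J\asymp\mathcal L^{-1}$. Run (17) with $B=\widetilde B_J$ for $O(\log(n/\varepsilon))$ steps. Both error bounds follow from (18) and $\|\mathcal L^{-1}\|\le n^2$.

*Counting.* Applying $A$, $A^\top$ or $\mathcal L_j$ takes $O(1)$ shifts, sums and products with input fields. By Lemma 1, each term of $\widetilde B_k$ takes $O(1)$ elementary operations. We compute these terms in parallel and add them in one layer. A step of (17) thus has depth $O(1)$ and width and size $O(J)$. The stored fields occupy $O(J)$ channels. There are $O(\log^2n+\log(1/\varepsilon))$ steps, which gives the stated bounds. All weights are bounded by $n^{O(1)}$, and none depends on $\Omega$, $V$ or $A$. ∎

*Proof of Corollary 2.* Diagonalize $A_0$ and $A_1$ by one orthogonal matrix. In a channel with eigenvalues $(a,b)$, conjugate by $(-1)^x=\cos\pi x$ if $b>0$. The channel becomes $(a-2|b|)-|b|\Delta$.

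Divide by $\gamma=\max(|b|,a-2|b|)$, and set $V=(a-2|b|)/\gamma\in[1/\kappa,1]$. Either the result equals $\mathcal L$, or $V=1$ and it lies between $\mathcal L/5$ and $\mathcal L$. It is therefore $5$-stable, and its inverse has norm at least $\|\mathcal L^{-1}\|$.

Take $n$ to be the least power of two that is at least $\max(2,\sqrt\kappa)$. The landscapes are the constants $4^{-j}/(4^{-j}+V)$, which we put into the weights. By (18), $O(\log(1/\varepsilon))$ steps of size $O(\log n)$ suffice. ∎

### A.8 Monotone nonlinear equations

Suppose a map $F$ on $\ell_2(\Omega;\mathbb R^d)$ satisfies
$$\langle F(v)-F(v'),v-v'\rangle\ge\Lambda^{-1}\|v-v'\|_{\mathcal L}^2,\qquad\|\mathcal L^{-1/2}(F(v)-F(v'))\|\le\Lambda\|v-v'\|_{\mathcal L}.$$
With $B=\widetilde B_J$, the map $z\mapsto B^{1/2}F(B^{1/2}z)$ is $c$-strongly monotone and $C$-Lipschitz. Zarantonello's iteration $v\leftarrow v+\eta B(f-F(v))$ therefore contracts the norm $\|B^{-1/2}\cdot\|$ by the factor $(1-2\eta c+\eta^2C^2)^{1/2}$, which is below one for a small constant $\eta$. If evaluation of $F$ is allowed as one more elementary operation, the equation $F(v)=f$ is solved to relative energy error $\varepsilon$ within the bounds of Theorem 1.

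## B Proofs of the Ablation Results

### B.1 Proof of Theorem 3(a)

*The Green's kernel is a mixture of geometric kernels.* Write $V=\nu^2$ and $a(\theta)=\sum_tA_te^{it\cdot\theta}$. For $\theta\in[-\pi,\pi]^M$, put $\rho=\nu+|\theta|$. Stability gives
$$\|A_t\|\le C,\qquad\|a(\theta)\|\le C\rho^2,\qquad\|a(\theta)^{-1}\|\le C\rho^{-2}.$$
The second derivatives of $a$ are bounded on any fixed complex strip. Taylor's formula between $\theta$ and $\theta+\rho e_m$ gives $\|\partial_ma(\theta)\|\le C\rho$. Hence
$$\|a(\theta+iy)-a(\theta)\|\le C\beta\rho^2\qquad\text{for }|y|_\infty\le\beta\rho,\ \ \beta\le1.$$
Fix a small constant $\beta$. Then $a$ is invertible throughout this region, with inverse bounded by $Cn^2$.

The Green's kernel is
$$G(t)=(2\pi)^{-M}\int_{[-\pi,\pi]^M}a(\theta)^{-1}e^{it\cdot\theta}\,d\theta.$$
For $t$ in the nonnegative orthant, move the contours one at a time to $\theta_m+i\beta(\nu+|\theta_m|)$. The vertical sides cancel by periodicity. This writes $G$ as an integral of the kernels $\prod_me^{-w_mt_m}$ against a matrix-valued measure of total variation at most $Cn^2$, where
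$$\operatorname{Re}w_m\ge\beta/n,\qquad|\arg w_m|\le\arctan(1/\beta)<\pi/2.$$
On the other orthants, move the contour downward for each coordinate with $t_m\le-1$, and use the variable $-1-t_m$.

In particular, $\|G(t)\|\le Cn^2e^{-\beta|t|_1/n}$. For $N=\lceil Cn\log(n/\varepsilon)\rceil$, the sum of $\|G(t)\|$ outside $[-N,N-1]^M$ is at most $\varepsilon/2$.

*Projecting the geometric kernels.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the Hilbert eigenvalues, and let $P_L$ project onto the first $L$ eigenvectors. The case $L=N$ is exact, so assume $L<N$. By [4], every real positive definite $N\times N$ Hankel matrix satisfies
$$\lambda_{L+1}\le C\lambda_1e^{-cL/\log N}$$
with absolute constants. Here $\lambda_1\le\pi$.

Let $z$ be a real unit vector with $P_Lz=0$. The polynomial $p(x)=\sum_{t<N}z_tx^t$ satisfies $\int_0^1p^2\le\lambda_{L+1}$. Its Legendre expansion gives $|p|\le N\lambda_{L+1}^{1/2}$ on $[0,1]$. Hence the entire function
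$$E(w)=(I-P_L)(e^{-wt})_{0\le t<N}$$
has norm at most $N\lambda_{L+1}^{1/2}$ for $w>0$. Its norm is at most $N$ for $\operatorname{Re}w\ge0$. The three-lines theorem in the variable $\log w$ gives
$$\|E(w)\|\le CNe^{-cL/\log N}\qquad\text{for }|\arg w|\le\arctan(1/\beta).$$

Apply $P_L^{\otimes M}$ to the truncated kernel on each orthant. Telescoping over the $M$ factors and using Cauchy–Schwarz bounds the total $\ell_1$ error by $Cn^2N^{M+1}e^{-cL/\log N}$. This is at most $\varepsilon/2$ for $L=O(\log N\log(n/\varepsilon))$. Young's inequality converts the $\ell_1$ bound into an operator norm bound. ∎

### B.2 Proof of Theorem 3(b)

Let $\tau_m$ be the unit shift along axis $m$. For $r\in[0,1/2]^M$, define
$$A^{(r)}=\prod_{m=1}^M\frac{1+r_m^2-r_m(\tau_m+\tau_m^{-1})}{1-r_m^2}.$$
This stencil has radius one and spectrum in $[3^{-M},3^M]$, so it is $\Lambda$-stable. Its Green's kernel is $G_r(t)=\prod_mr_m^{|t_m|}$. Applying the operator norm bound to a unit impulse shows that every $G_r$ is within $\varepsilon$ in $\ell_2$ of the span of the $K$ kernels.

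Put $k=\lfloor K^{1/M}\rfloor+1$. Since $k^M>K$, some unit vector $z$ supported on $\{0,\dots,k-1\}^M$ is orthogonal to that span. The polynomial $\sum_tz_tr^t=\langle z,G_r\rangle$ is then bounded by $\varepsilon$ on $[0,1/2]^M$.

Interpolate in each variable at the nodes $i/(2k)$, $0\le i<k$. The coefficient vectors of the Lagrange polynomials have total $\ell_1$ norm at most
$$\sum_{i=0}^{k-1}\frac{(3k)^{k-1}}{i!\,(k-1-i)!}=\frac{(6k)^{k-1}}{(k-1)!}\le(6e)^k.$$
Thus $1\le\|z\|_1\le(6e)^{Mk}\varepsilon$. This gives $K^{1/M}+1\ge c\log(1/\varepsilon)$, which proves the claim. ∎

### B.3 Proof of Theorem 4

The output is polynomial in $f$, and it vanishes at $f=0$ by (4). Scaling $f$ to zero shows that its derivative $\mathcal N'$ at zero also satisfies (4). The derivative of each layer is an operator of range one plus an operator of rank at most $2K$. Hence $\mathcal N'=\mathcal N_0+F$, where $\mathcal N_0$ has range $T$ and $\operatorname{rank}F\le2KT$.

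Place $\lfloor n/(13T)\rfloor^M$ disjoint lattice cubes of radius $6T$ in $\Omega$, with centers $z_i$. Define
$$v_i(x)=(x_1-z_{i,1})\min\big\{1,\ (5-|x-z_i|_\infty/T)_+\big\}.$$
These functions have separated supports, and $\|v_i\|_{\mathcal L}^2\le CT^M$. Each is linear within distance $4T$ of its center, so $\mathcal Lv_i$ vanishes within distance $4T-1$. The edges in the inner cube of radius $T$ carry energy at least $cT^M$.

Suppose there are more than $2KT$ cubes. Then some nonzero $v=\sum_ic_iv_i$ satisfies $F\mathcal Lv=0$. Since $\mathcal N_0$ has range $T$, the function $\mathcal N'\mathcal Lv$ vanishes on every inner cube. Therefore
$$\|v-\mathcal N'\mathcal Lv\|_{\mathcal L}^2\ge cT^M\sum_ic_i^2\ge c'\|v\|_{\mathcal L}^2.$$
This contradicts (4) when $\varepsilon^2<c'$. Hence $\lfloor n/(13T)\rfloor^M\le2KT$.

If $n\ge13T$, this gives $KT^{M+1}\ge cn^M$. If $n<13T$, then $T^{M+1}\ge(n/13)^M$. In both cases $(K+1)T^{M+1}\ge cn^M$. ∎
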